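\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcF}{\mathcal{F}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Resolution Limit of Finite Element Unique Continuation in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solution of an elliptic equation can be recovered from an interior measurement with Lipschitz stability if its boundary values are known to consist of $N$ Fourier modes. We determine how fine the mesh must be for the standard, unstabilized, piecewise linear finite element method to inherit this property in two dimensions. The answer is $hN\sqrt{\log N}\lesssim 1$. Under this condition we prove stability with constant $e^{CN}$ on every shape regular mesh, for linear and nonlinear equations. The main step is a propagation of smallness estimate with remainder $\exp(-c\,h^{-1}|\log h|^{-1/2})$, where Carleman estimates give $\exp(-c\,h^{-4/5})$. We then show that the logarithm is necessary. We construct quasi-uniform meshes on which a sine wave, resolved by about $\sqrt{\log N}$ elements per wavelength, has a discrete harmonic extension that vanishes identically outside a thin boundary layer. Thus no fixed number of elements per wavelength guarantees uniqueness.
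\end{abstract}

\section{Introduction}

In a unique continuation problem, the solution of a partial differential equation (PDE) is measured in a subdomain $\omega$ and is sought in the whole domain $\Omega$. The global stability is only logarithmic \cite{ARRV}. It becomes Lipschitz if the unknown boundary values belong to a given finite-dimensional space \cite{BO}. Burman, Larson, Larsson and Lundholm \cite{BLLL} learn such a space, or a manifold inside it, from collective data. They then fit the measurement over the corresponding finite element solutions.

This procedure relies on the finite element solutions being distinguishable in $\omega$. That is not automatic, since a discrete harmonic function may vanish in an open set. The perturbation argument in \cite[Section 3.2]{BLLL} requires $h^2$ to be smaller than the reciprocal of the stability constant, and hence exponentially small in the number $N$ of modes. The authors leave the precise mesh condition open and introduce a stabilization to avoid it. However, their computations with Fourier data on a square, both linear and nonlinear, succeed without stabilization.

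The natural guess is that a fixed number of elements per wavelength suffices. We show that this is false, and that the guess is off by exactly the square root of a logarithm. The critical frequency is
\begin{equation}\label{eq:tauh}
\boxed{\tau_h=\frac{1}{h\sqrt{|\log h|}}}
\end{equation}

\paragraph{Contributions.}
\begin{itemize}
\item For $N\le c\tau_h$, we prove that the unstabilized discrete problem is Lipschitz stable with constant $e^{CN}$. This holds on every shape regular triangulation, and for a class of nonlinear operators that contains the one used in \cite{BLLL}.
\item We prove that finite element solutions on such triangulations propagate smallness with remainder $e^{-c\tau_h}$, in the interior and up to a boundary segment carrying analytic data.
\item We prove that both results are sharp. For the Laplacian on a square, uniqueness can fail with $N\le C\tau_h$ on quasi-uniform meshes.
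\end{itemize}

\paragraph{Previous Works.}
On lattices, three-ball inequalities hold with a remainder $e^{-c/h}$, see \cite{GM,FRRS}, and there is an analogue for periodic planar graphs \cite[Appendix A]{BCG}. These proofs use the regular structure of the grid. Exact unique continuation for finite element eigenfunctions, and its failure on certain meshes, is studied in \cite{CMS}. The closest result for unstructured meshes is due to L\"u and Wang \cite{LW}. They transfer Carleman estimates to piecewise linear elements for Carleman parameters up to $ch^{-4/5}$, and obtain propagation of smallness with remainder $\exp(-ch^{-4/5})$.

\paragraph{Comparison between this Work and Others.}
The estimates of \cite{LW} allow general right-hand sides and higher dimensions. Our argument is planar and does not give a Carleman estimate, but it reaches the exact threshold. It rests on the similarity principle for the Cauchy--Riemann operator \cite{Vek}, which is used for quantitative unique continuation in, for instance, \cite{KSW}. A finite element solution does not satisfy the pointwise inequality required by this principle. The new observation is that the inequality is needed only at a weighted maximum, where it does hold. The local approximation lemma uses ideas from \cite{NS} and a shifted auxiliary problem like the one in \cite{LW}.

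The counterexample lowers the frequency of a wave layer by layer, in the spirit of Meshkov \cite{Mes}. Here the equation is fixed and only the mesh can be chosen. The frequency is lowered by flipping single edges, and the solution near a flipped edge is a lattice analogue of the solutions at the exceptional points of Faddeev's scattering theory, see \cite{MPS}.

\paragraph{Outline.}
Section 2 contains the setting and the two main theorems. Stability is proved in Section 3, and the counterexample is constructed in Section 4. Section 5 lists conclusions and open questions.

\paragraph{Notation.}
\begin{itemize}
\item We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of the mesh size, the frequencies and the functions involved, and $X\simeq Y$ if also $Y\lesssim X$.
\item Points are written $z=(x,y)=x+iy$, and $\bar\partial=\frac12(\partial_x+i\partial_y)$.
\item The $L^2(D)$-norm is $\|\cdot\|_D$, and $\|v\|_{r,D}^2=\|\nabla v\|_D^2+r^{-2}\|v\|_D^2$, with inner product $(\cdot,\cdot)_{r,D}$. We omit $D$ when it is the whole domain of the function.
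\end{itemize}

\section{Inverse Problem and Finite Element Method}

\subsection{Inverse Problem}

Let $\Omega\subset\IR^2$ be a bounded connected Lipschitz polygon with perimeter $l$, and let $\omega\subset\Omega$ be open and nonempty. We consider
\begin{equation}
\mcP(u)=-\nabla\cdot\big(a(z,u)\nabla u\big)+f(z,u,\nabla u)
\end{equation}
where $a>0$ and $f$ are locally Lipschitz on $\overline\Omega\times\IR$ and $\overline\Omega\times\IR\times\IR^2$. The nonlinear example of \cite{BLLL} is $a=1+u^2$, $f=u|\nabla u|^2$.

Let $\mcG_N$ be the space of real continuous functions on $\partial\Omega$ whose restriction to each side has the form $\sum_{|n|\le N}g_ne^{2\pi int/l}$, with $t$ the arc length. The coefficients may differ between the sides. These spaces contain the Fourier data of \cite{BLLL} and the sine data of \cite{BO}. The inverse problem is to find $u$ with $\mcP(u)=0$ and $u|_{\partial\Omega}\in\mcG_N$ from an observation $u_0$ of $u|_\omega$.

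\subsection{Finite Element Method}

Consider a conforming triangulation of $\Omega$ with all angles at least $\sigma>0$ and largest element diameter $h\le1/2$. Quasi-uniformity is not assumed. Let $V_h$ be the continuous piecewise linear functions, $V_{h,0}=V_h\cap H^1_0(\Omega)$, and $\pi_h$ the nodal interpolant. Let $\mcU_{N,h}$ be the set of $u\in V_h$ such that $u|_{\partial\Omega}\in\pi_h\mcG_N$ and
\begin{equation}\label{eq:fem}
(a(\cdot,u)\nabla u,\nabla v)+(f(\cdot,u,\nabla u),v)=0\qquad\forall v\in V_{h,0}
\end{equation}
The unstabilized discrete inverse problem is
\begin{equation}
\boxed{\inf_{u\in\mcU_{N,h}}\ \tfrac12\|u_0-u\|_\omega^2}
\end{equation}

\subsection{Main Results}

\begin{thm}\label{thm:stab}
For every $M>0$ there are $c,C>0$, depending only on $\Omega,\omega,\sigma,a,f,M$, such that if $1\le N\le c\tau_h$, then
\begin{equation}\label{eq:stab}
\boxed{\|u_1-u_2\|_{H^1(\Omega)}\le e^{CN}\|u_1-u_2\|_\omega}
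\end{equation}
for all $u_1,u_2\in\mcU_{N,h}$ with $\|u_i\|_{W^{1,\infty}(\Omega)}\le M$.
\end{thm}

For $\mcP=-\Delta$ the bound $M$ is removed by scaling. The exponential growth in $N$ is already present in the continuous problem, as $\sin(N\pi x)\sinh(N\pi y)$ shows. Up to the value of $c$, the mesh condition is equivalent to $hN\sqrt{\log(N+1)}\le c$.

\begin{thm}\label{thm:sharp}
Let $\Omega=(0,1)^2$ and $\mcP=-\Delta$. There is a shape regular, quasi-uniform sequence of meshes with $h\to0$, and integers $N\simeq\tau_h$, with the following property. Let $g\in\mcG_{2N}$ equal $\sin(N\pi x)$ on the top side and zero on the other sides. Then the finite element solution $u_h$ with boundary values $\pi_hg$ is nonzero, and
\begin{equation}
\boxed{u_h=0\quad\text{in }\{y\le1-Ch^{1/3}\}}
\end{equation}
\end{thm}

In particular, uniqueness fails along this sequence for every $\omega$ that stays away from the top side, although the number of elements per wavelength tends to infinity.

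\section{Stability below the Critical Frequency}

We first show that a finite element solution is harmonic up to a relative error $(h/r)^2+r$ when it is averaged at scale $r$. We then turn this into a weighted maximum principle, from which the stability follows.

\subsection{Local Estimates}

The nonlinearity enters only through the following lemma.

\begin{lem}\label{lem:diff}
If $u_1,u_2$ satisfy \eqref{eq:fem} and $\|u_i\|_{W^{1,\infty}(\Omega)}\le M$, then $u=u_1-u_2$ satisfies
\begin{equation}\label{eq:ineq}
|(\nabla u,\nabla v)|\le C_0\big(\|u\|_S\|\nabla v\|+\|u\|_{H^1(S)}\|v\|\big)\qquad\forall v\in V_{h,0}
\end{equation}
where $S=\operatorname{supp}v$ and $C_0$ is independent of $h$.
\end{lem}

\begin{proof}
The function $a_1=a(\cdot,u_1)$ is uniformly Lipschitz and bounded below. Subtracting the two equations gives \eqref{eq:ineq} with $(a_1\nabla u,\nabla v)$ on the left. Apply this to $v'=\pi_h(v/a_1)$, which has the same support as $v$. Freezing $a_1$ on an element $T$ and using the inverse inequality, we get $\|v'\|_T+\|a_1\nabla v'-\nabla v\|_T\lesssim\|v\|_T$. This gives \eqref{eq:ineq}.
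\end{proof}

Let $\rho_r=r^{-2}\rho(\cdot/r)$, where $\rho$ is a smooth radial function with integral one and compact support in the unit disc.

\begin{lem}\label{lem:local}
Let $2h\le r\le1$ and $B_j=B(z,jr)$, and assume that the mesh covers $B_6$. Let $w\in V_h$, $Q\in L^2(B_6)^2$ and $\Lambda\ge0$ satisfy
\begin{equation}\label{eq:lochyp}
\|w\|_{r,B_6}\le r\Lambda,\qquad\|Q\|_{B_6}\le h\Lambda,\qquad|(\nabla w-Q,\nabla v)|\le r^2\Lambda\|v\|_r
\end{equation}
for all $v\in V_h$ supported in $B_6$. Then
\begin{align}
\|w-\rho_r*w\|_{r,B_1}&\lesssim(h+r^2)\Lambda\label{eq:loca}\\
|(\nabla w-Q,\nabla\psi)|&\lesssim(h^2+r^3)\Lambda\|D^2\psi\|\qquad\forall\psi\in C_c^\infty(B_1)\label{eq:locb}
\end{align}
\end{lem}

\begin{proof}
Take cutoff functions at scale $r$, with $\chi\in C_c^\infty(B_4)$ equal to one on $B_3$, and $\chi_1\in C_c^\infty(B_5)$ equal to one on $B_4$. Let $Z\in H^2(\IR^2)$ solve
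\[
(-\Delta+r^{-2})Z=r^{-2}\chi w-2\nabla\chi\cdot\nabla w-w\Delta\chi
\]
Then $\|D^2Z\|\lesssim\Lambda$, and $e=\chi w-Z$ satisfies $(e,v)_r=(\nabla w,\nabla(\chi v))$ for all $v\in H^1(\IR^2)$. The elementwise Hessian of $e$ has $L^2$-norm $\lesssim\Lambda$, so $\|e-\pi_he\|_{r,B_5}\lesssim h\Lambda$. Testing with $e-\chi_1(e-\pi_he)$ gives
\[
\|e\|_r^2=(e,\chi_1(e-\pi_he))_r+(\nabla w,\nabla(\chi\pi_he))
\]
For $v=\pi_h(\chi\pi_he)$ we have $\|\chi\pi_he-v\|_r\lesssim(h/r)\|\pi_he\|_{r,B_5}$. We write the last term above as
\[
(\nabla w,\nabla(\chi\pi_he-v))+(Q,\nabla v)+(\nabla w-Q,\nabla v)
\]
and use \eqref{eq:lochyp}. This yields $\|e\|_r^2\lesssim(h+r^2)\Lambda(\|e\|_r+h\Lambda)$, and hence
\begin{equation}\label{eq:e}
\|e\|_r\lesssim(h+r^2)\Lambda
\end{equation}

In $B_3$ we have $w=Z+e$ and $\Delta Z=-r^{-2}e$. Since $\rho$ is radial, $Z-\rho_r*Z=k_r*\Delta Z$, where $k_r$ is supported in $B(0,r)$ and $\|k_r\|_{L^1}+r\|\nabla k_r\|_{L^1}\lesssim r^2$. Thus \eqref{eq:e} implies \eqref{eq:loca}.

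For \eqref{eq:locb}, let $\psi'=\psi-\pi_h\psi$. Then
\[
(\nabla w-Q,\nabla\psi)=(\nabla w-Q,\nabla\pi_h\psi)+(\nabla e-Q,\nabla\psi')-(\Delta Z,\psi')
\]
Up to constants, the three terms are bounded by $\Lambda\|D^2\psi\|$ times $r^3$, $(h+r^2)h$ and $h^2$, respectively.
\end{proof}

\subsection{A Weighted Maximum Principle}

Let $R=(-1,1)^2$, $R_0=(-1,1)\times(-\frac14,-\frac1{16})$ and $B_*=B(0,\frac1{40})$. We consider two situations.
\begin{itemize}
\item[(I)] $R\subset\Omega$. In this case we set $G=0$.
\item[(II)] $R\cap\Omega=R\cap\{y<0\}$, and $u=G$ at the nodes of $R\cap\{y=0\}$, where $G$ is holomorphic in $R$ and real on the real axis.
\end{itemize}

\begin{prop}\label{prop:cap}
Let $u\in V_h$ satisfy \eqref{eq:ineq}, assume (I) or (II), and let $E=\|u\|_{H^1(\Omega)}+\sup_R|G|$. There are $\tau_0,c_0>0$, depending only on $\sigma$ and $C_0$, such that for $\tau_0\le\tau\le c_0\tau_h$,
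\begin{equation}\label{eq:cap}
\boxed{\|u\|_{H^1(B_*\cap\Omega)}+\sup_{|x|\le1/80}|G(x)|\lesssim e^{\tau}\|u\|_{H^1(R_0)}+e^{-\tau/30}E}
\end{equation}
\end{prop}

\begin{proof}
Set $r=1/\tau$ and $\epsilon=(h\tau)^2+\tau^{-1}$. By the definition of $\tau_h$, we can make $\epsilon\log\tau$ as small as we wish through the choice of $c_0$ and $\tau_0$. In case (II), extend $u$ to $y>0$ by
\begin{equation}\label{eq:reflect}
u(z)=2\Re G(z)-u(\bar z)
\end{equation}
The extension may jump across $y=0$, and its gradient is taken on each side separately. Define
\[
U=\rho_r*u,\qquad F=\partial_xU-i\partial_yU,\qquad m(z)=r^{-1}\|u\|_{r,B(z,r)}
\]
Then $\bar\partial F=\frac12\Delta U$. Placing the derivatives on $\rho_r$, we see that
\begin{equation}\label{eq:Fm}
r^{-1}|U|+|F|+r|\nabla F|\lesssim m
\end{equation}
We work in the rectangle $D=[-\frac12,\frac12]\times[-\frac18,\frac18]$.

\emph{Step 1: The weight.} Let $A\ge2$ be a constant, to be fixed in Step 3. Call a point $z$ \emph{good} if $B(z,2r/A)\subset D$ and, in this disc, $F\ne0$ and $q=\bar\partial F/F$ satisfies
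\begin{equation}\label{eq:good}
|q|+r|\nabla q|\le A\epsilon\tau
\end{equation}
Let $O$ be the union of the discs $B(z,r/A)$ with good centers. Two points of $O$ at distance less than $r/A$ lie in a common disc where \eqref{eq:good} holds. Hence $q|_O$ has Lipschitz constant at most $2A^2\epsilon\tau^2$. Extend $q|_O$ to a function $\tilde q$ supported in the unit disc, with $|\tilde q|+r|\nabla\tilde q|\lesssim A^2\epsilon\tau$.

The Cauchy transform $s=(\pi z)^{-1}*\tilde q$ solves $\bar\partial s=\tilde q$. In the singular integral for $\partial s$, use the Lipschitz bound at distances below $r$ and the uniform bound at larger distances. This gives
\begin{equation}\label{eq:log}
|s|+|\nabla s|\lesssim A^2\epsilon\tau\log\tau
\end{equation}
Given $A$, we choose $c_0$ and $\tau_0$ so that $|s|+|\nabla s|\le\tau/100$. Let
\[
\Psi=\tau\varphi+\Re s,\qquad\varphi=y+x^2-2y^2
\]
In $D$ we then have
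\begin{equation}\label{eq:Psi}
\partial_y\Psi\ge\tau/4,\qquad|\nabla\Psi|\le3\tau
\end{equation}
The constants in the estimates below depend on $\Psi$ only through \eqref{eq:Psi}, so they are independent of $A$. Let $D_c$ be the set of points in $D$ within distance $40r$ of $\partial D$, and put
\[
\mcM=\max_De^{-\Psi}m,\qquad\mcB=\max_{D_c}e^{-\Psi}m,\qquad\mcF=\max_De^{-\Psi}|F|
\]

\emph{Step 2: Consistency.} We claim that for $z\in D$ at distance at least $30r$ from $\partial D$,
\begin{align}
r^{-1}\|u-U\|_{r,B(z,r)}&\lesssim(h\tau+\tau^{-1})\mcM e^{\Psi(z)}\label{eq:consa}\\
|\bar\partial F(z)|+r|\nabla\bar\partial F(z)|&\lesssim\epsilon\tau\mcM e^{\Psi(z)}\label{eq:consb}
\end{align}
Let $\Lambda$ be a large fixed multiple of $\mcM e^{\Psi(z)}$. By \eqref{eq:Psi} and a covering argument, $\|u\|_{r,B(z,20r)}\lesssim r\mcM e^{\Psi(z)}$.

Consider case (I), or case (II) with $y<-6r$. By \eqref{eq:ineq}, Lemma \ref{lem:local} applies with $w=u$ and $Q=0$. Then \eqref{eq:loca} gives \eqref{eq:consa}. We obtain \eqref{eq:consb} from \eqref{eq:locb} with $\psi=\rho_r(z-\cdot)$ and $\psi=r(\partial_j\rho_r)(z-\cdot)$, for which $\|D^2\psi\|\lesssim r^{-3}$.

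In case (II) with $y>6r$, we use the result at $\bar z$. This suffices because $\Re G$ is harmonic and $\Psi(\bar z)\le\Psi(z)$.

It remains to consider case (II) with $|y|\le6r$. By \eqref{eq:reflect}, the $L^2$-norm of $\Re G$ on $B((x,0),14r)$ is $\lesssim r^2\mcM e^{\Psi(z)}$. Hence $|D^j\Re G|\lesssim r^{1-j}\mcM e^{\Psi(z)}$ on $B((x,0),13r)$ for $j\le2$. Reflect the mesh in the real axis. Let $w$ and $e_G$ be the odd extensions of
\[
u-\pi_h\Re G\qquad\text{and}\qquad\Re G-\pi_h\Re G
\]
from the lower half-plane, and let $Q$ be the piecewise gradient of $e_G$. Then $w$ is a continuous finite element function, and
\[
u=\Re G+w-e_G,\qquad|e_G|+h|Q|\lesssim h^2r^{-1}\mcM e^{\Psi(z)}
\]
For a test function $v$ on the reflected mesh, the restriction $v^o$ of $v(z')-v(\bar z')$ to the lower half-plane belongs to $V_{h,0}$. Since $\Re G$ is harmonic, $(\nabla w-Q,\nabla v)=(\nabla u,\nabla v^o)_\Omega$. Thus \eqref{eq:lochyp} follows from \eqref{eq:ineq}, and \eqref{eq:loca} gives \eqref{eq:consa}. Integrating by parts on each side of the axis, we also find
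\[
|(u,\Delta\psi)|\le|(\nabla w-Q,\nabla\psi)|+2\int_\IR|e_G(t,0^-)\,\partial_y\psi(t,0)|\,dt
\]
For the above choices of $\psi$, the last term is $\lesssim h^2r^{-3}\Lambda$. So \eqref{eq:locb} gives \eqref{eq:consb}.

\emph{Step 3: The maximum principle.} We show that $\mcM\lesssim\mcB$. Integrate $\partial_yU$ upward from the bottom of $D$. By \eqref{eq:Fm} and \eqref{eq:Psi}, this gives $|U|\lesssim r(\mcB+\mcF)e^\Psi$ in $D$. Together with \eqref{eq:consa} we obtain $\mcM\lesssim\mcB+\mcF+(h\tau+\tau^{-1})\mcM$, and therefore
\begin{equation}
\mcM\lesssim\mcB+\mcF
\end{equation}
Let $z_0$ be a point where $\mcF$ is attained. If $\mcF\le\mcB$ we are done, and by \eqref{eq:Fm} we are also done if $z_0\in D_c$.

Otherwise $|F(z_0)|\gtrsim\mcM e^{\Psi(z_0)}>0$. Then \eqref{eq:Fm} and \eqref{eq:consb} show that $z_0$ is good, provided that $A$ is a sufficiently large constant. This fixes $A$. Near $z_0$ we have $\bar\partial s=\bar\partial F/F$, so $Fe^{-s}$ is holomorphic and nonzero there. Consequently
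\[
\Delta(\log|F|-\Psi)=-\tau\Delta\varphi=2\tau>0
\]
near $z_0$. This is impossible at an interior maximum.

\emph{Step 4: Conclusion.} On the top and the vertical sides of $D$ we have $\varphi\ge\frac3{32}$, and nearby $m\lesssim\tau^2E$. On the bottom $\varphi\ge-\frac5{32}$, and nearby $m\lesssim\tau^2\|u\|_{H^1(R_0)}$. In $B_*$ we have $\varphi\le\frac1{32}$. Since $|s|\le\tau/100$, Step 3 gives
\[
\sup_{B_*}m\lesssim\tau^2e^{\tau/50}\big(e^{3\tau/16}\|u\|_{H^1(R_0)}+e^{-\tau/16}E\big)
\]
The left-hand side controls the piecewise $H^1$-norm of $u$ in $B_*$. By \eqref{eq:reflect} it also controls $\|\Re G\|_{B_*}$, and hence $|G(x)|$ for $|x|\le1/80$.
\end{proof}

\subsection{Stability Estimates}

\begin{prop}\label{prop:holder}
Let $u\in V_h$ satisfy \eqref{eq:ineq}, let $E>0$ satisfy $\|u\|_{H^1(\Omega)}\le E$, and set $\delta=\|u\|_\omega/E+e^{-\tau_h}$. For every open $\Omega'\Subset\Omega$ there is $\alpha>0$ such that
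\begin{equation}\label{eq:holder}
\boxed{\|u\|_{H^1(\Omega')}\lesssim\delta^\alpha E}
\end{equation}
Suppose in addition that, on a side $\Gamma$ of $\Omega$, $u$ interpolates a real function $G$ of the arc length $t\in[0,l]$, which extends holomorphically to $|t|<2l$ with $|G|\le E$. Then $|G|\lesssim\delta^\alpha E$ on a fixed subinterval of $\Gamma$, for some $\alpha>0$.
\end{prop}

\begin{proof}
We may assume that $\delta$, and hence $h$, is small. Call a quantity \emph{controlled} if it is $\lesssim\delta^\alpha E$ for some $\alpha>0$, uniformly in $u$ and the mesh. If $\|u\|_{H^1(R_0)}$ in Proposition \ref{prop:cap} is controlled, then so is the left-hand side of \eqref{eq:cap}. To see this, take $\tau$ to be a small multiple of $\log(1/\delta)$, which is allowed since $\log(1/\delta)\le\tau_h$. The same holds after a fixed rigid motion and dilation.

Let $W$ be the open set of points of $\Omega$ that have a neighborhood in which the $H^1$-norm of $u$ is controlled. For $\chi\in C_c^\infty(\omega)$, test \eqref{eq:ineq} with $v=\pi_h(\chi^2u)$. The interpolation and inverse inequalities give $\|\nabla(\chi^2u-v)\|_T\lesssim\|u\|_T$ on each element. Hence $\|\chi\nabla u\|^2\lesssim E\|u\|_\omega$, and so $\omega\subset W$.

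If $W\ne\Omega$, there is an open disc contained in $W$, with closure in $\Omega$, whose boundary contains a point $z_*\notin W$. Place the origin at $z_*$, with the $y$-axis pointing out of the disc. Dilate so that $R\subset\Omega$ and $\overline{R_0}$ lies in the disc. Case (I) then shows that $z_*\in W$, a contradiction. Thus $W=\Omega$, which proves \eqref{eq:holder}. The last statement follows from case (II) at the midpoint of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Let $u=u_1-u_2\ne0$, and choose $g\in\mcG_N$ with $u|_{\partial\Omega}=\pi_hg$. Let $G_j$ be the trigonometric polynomial representing $g$ on the $j$th side, and $\Gamma_j$ the subinterval given by Proposition \ref{prop:holder}. Set
\[
E=\|u\|_{H^1(\Omega)}+\sum_j\sup_{|t|<2l}|G_j(t)|,\qquad X=\sum_j\sup_{\Gamma_j}|G_j|
\]
By the Bernstein--Walsh inequality, a trigonometric polynomial of degree $N$ that is bounded by one on a fixed interval is bounded by $e^{CN}$ on any fixed complex disc. Thus the sum in $E$ is at most $e^{CN}X$. By Cauchy's estimates, $g$ has an extension to $\Omega$ with $W^{1,\infty}$-norm at most $e^{CN}X$. Let $g_h$ be the interpolant of this extension.

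Testing \eqref{eq:ineq} with $u-g_h$ gives $\|u\|_{H^1(\Omega)}\lesssim\|u\|_\Omega+\|g_h\|_{H^1(\Omega)}$. By the Sobolev inequality, $\|u\|_{\Omega\setminus\Omega'}\lesssim|\Omega\setminus\Omega'|^{1/4}\|u\|_{H^1(\Omega)}$, and this term can be absorbed for a suitable fixed $\Omega'\Subset\Omega$. Proposition \ref{prop:holder} now gives
\[
E\le e^{CN}\big(\|u\|_{\Omega'}+X\big)\lesssim e^{CN}\delta^\alpha E
\]
Therefore $\delta\ge e^{-C_1N}$ for some $C_1\ge1$. If $\tau_h\ge2C_1N$, it follows that $\|u\|_\omega\ge\frac12e^{-C_1N}E$.
\end{proof}

\begin{rem}\label{rem:network}
The theorem applies to any decoder with range in $\mcG_N$. Let $u$ be the exact solution and $v$ the output of an operator network. For any $u_h,v_h\in\mcU_{N,h}$ obeying the bound $M$, the triangle inequality gives
\[
\|u-v\|_{H^1(\Omega)}\le2e^{CN}\big(\|u_0-v\|_\omega+\|u_0-u\|_\omega+\|u-u_h\|_{H^1(\Omega)}+\|v-v_h\|_{H^1(\Omega)}\big)
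\]
The four terms are the misfit, the noise, the discretization error and the network error. Note that the mesh condition concerns stability. The discretization error in this bound is still multiplied by $e^{CN}$.
\end{rem}

\section{Loss of Uniqueness at the Critical Frequency}

We now prove Theorem \ref{thm:sharp}. We work with elements of unit size in a square of side $L$, and rescale at the end.

A wave with frequency $\theta\simeq1$ can emerge from a region where the solution is zero. We will lower its frequency by removing one wavelength at a time. A flipped edge does this, but only at one particular frequency $\theta_*\simeq1$. Small displacements of the nodes can focus a wave of frequency $\theta$ up to frequency $\theta_*$ within a disc of radius $\exp(C/\theta^2)$. These discs fit in the domain until $\theta\simeq(\log L)^{-1/2}$, which is the origin of the logarithm.

\subsection{A Flexible Family of Meshes}

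Let $H=\sqrt3/2$. Consider the equilateral triangulation generated by
\[
e_1=(1,0),\qquad e_2=(-\tfrac12,H),\qquad e_3=(-\tfrac12,-H)
\]
The words \emph{vertex} and \emph{edge} refer to this lattice, and \emph{row} $n$ is the line $y=nH$. Each edge belongs to one upward and one downward triangle. We write a function on the edges as $\alpha=(\alpha_1,\alpha_2,\alpha_3)$, where $\alpha_k$ is defined at the midpoints of the edges parallel to $e_k$. We let $|\alpha|_T$ be its maximum modulus on the three edges of $T$.

For a vertex function $u$, let $Ku$ be $6u$ minus the sum over the six neighbors. Let $(Ju)_e$ be the sum of $u$ at the endpoints of $e$ minus the sum at the two opposite vertices. Let $(B\alpha)_e=\sum_{T\supset e}\sum_{e'\subset T}\alpha_{e'}$.

Choose a point $z_T$ inside each triangle and a point $z_e$ inside each edge. Split $T$ into six elements by joining $z_T$ to its vertices and edge points. Let $1/\mu_{T,e}$ be the barycentric coordinate of $z_T$ that vanishes on $e$, and let $z_e$ divide $e$ in the ratio $t_e:(1-t_e)$. Every finite element function has a unique representation
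\[
u_h=u-\sum_e\alpha_e\psi_e-\sum_T\beta_Tb_T
\]
Here $u$ is piecewise linear on the lattice, $\psi_e$ is the nodal basis function of $z_e$, and $b_T$ is the pyramid on $T$ with value one at $z_T$.

Let $\langle v,w\rangle=\sqrt3(\nabla v,\nabla w)$. For $u,v$ piecewise linear on the lattice and $e\subset T$, elementwise integration by parts gives
\[
\langle u,v\rangle=\sum vKu,\qquad\langle u,\psi_e\rangle=(Ju)_e,\qquad\langle b_T,\psi_e\rangle=-\mu_{T,e},\qquad\langle b_T,b_T\rangle=\sum_{e\subset T}\mu_{T,e}
\]
Moreover $m_e:=\langle\psi_e,\psi_e\rangle=C_e/t_e+C_e'/(1-t_e)$. The numbers $C_e,C_e'$ depend smoothly on the two adjacent points $z_T$, and they equal $2$ when these are barycenters. All other products vanish. Hence $u_h$ is discrete harmonic if and only if $\beta_T=\sum_e\mu_{T,e}\alpha_e/\sum_e\mu_{T,e}$ and
\begin{align}
Ku&=J^*\alpha\label{eq:vertex}\\
m_e\alpha_e&=(Ju)_e+\sum_{T\supset e}\mu_{T,e}\beta_T\label{eq:edge}
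\end{align}
Note that \eqref{eq:vertex} does not depend on the added points.

Let $\gamma>0$ be a small constant, to be fixed in Lemma \ref{lem:flip}. In a \emph{reference mesh}, all $z_T$ are barycenters and $t_e(1-t_e)=2\gamma$, so that $m_e=1/\gamma$. On such a mesh, \eqref{eq:edge} says that the \emph{defect}
\begin{equation}
d=\gamma^{-1}\alpha-Ju-B\alpha
\end{equation}
vanishes. A small defect can be removed exactly by moving nodes.

\begin{lem}\label{lem:real}
There is $\eta_0=\eta_0(\gamma)>0$ with the following property. If $T$ is an upward triangle and
\begin{equation}\label{eq:tol}
\boxed{|d|_T\le\eta_0|\alpha|_T}
\end{equation}
then $z_T$ and the three points $z_e$, $e\subset T$, can be moved so that \eqref{eq:edge} holds on the edges of $T$. The moves for different $T$ do not interact. The angles and diameters of the elements stay bounded below in terms of $\gamma$, and nothing is moved if $|d|_T=0$.
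\end{lem}

\begin{proof}
The points $z_{T'}$ of the downward triangles remain barycenters. Number the edges of $T$ by $k=1,2,3$. The three equations are
\begin{equation}\label{eq:three}
m_k\alpha_k-\mu_k\frac{\sum_j\mu_j\alpha_j}{\sum_j\mu_j}=\gamma^{-1}\alpha_k-\sum_j\alpha_j-d_k
\end{equation}
For $d=0$ they are solved by $m_k=1/\gamma$, $\mu_k=3$. The constraint $\sum1/\mu_k=1$ allows variations with $\sum\dot\mu_k=0$. The $m_k$ can be varied independently through $t_k$, since $t_k\ne1/2$. The variation of the left-hand side of \eqref{eq:three} is
\[
\dot m_k\alpha_k-\tfrac13\Big(\dot\mu_k\sum_j\alpha_j+\sum_j\dot\mu_j\alpha_j\Big)
\]
We claim that this map is onto $\IR^3$ whenever $\alpha\ne0$. The components with $\alpha_k\ne0$ are controlled by $\dot m_k$. If only $\alpha_1$ vanishes, the first component is $\frac13(\dot\mu_3\alpha_2+\dot\mu_2\alpha_3)$, which is arbitrary. If $\alpha_2=\alpha_3=0$, the last two components are $\frac13\alpha_1(\dot\mu_3,\dot\mu_2)$, which are also arbitrary. By homogeneity we may assume $|\alpha|_T=1$. The implicit function theorem and compactness then give a uniform $\eta_0$.
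\end{proof}

\begin{rem}\label{rem:odd}
Suppose that $(u,\alpha)$ is odd about a line $x=x_0\in\IZ$. On a triangle bisected by this line, $\alpha_1=d_1=0$, $\alpha_2=-\alpha_3$ and $d_2=-d_3$. We can then solve \eqref{eq:three} by changing only $m_2=m_3$. Since $\alpha_1=0$, the value of $m_1$ is irrelevant, and we may put $z_e$ at the midpoint of the horizontal edge. The line is then a union of element edges, and $u_h$ vanishes on it.
\end{rem}

Equation \eqref{eq:vertex} can be solved by means of potentials. Let
\[
\delta_kv(z)=v(z+\tfrac{e_k}2)-v(z-\tfrac{e_k}2),\qquad M_kv(z)=\tfrac12\big(v(z+\tfrac{e_k}2)+v(z-\tfrac{e_k}2)\big)
\]
Using $e_1+e_2+e_3=0$, one checks that, for $\{i,j,k\}=\{1,2,3\}$,
\begin{equation}\label{eq:ident}
(Ju)_k=\delta_i\delta_ju,\qquad K=2\sum_k\delta_i\delta_jM_k,\qquad\delta_1=-\delta_2M_3-\delta_3M_2
\end{equation}
Thus \eqref{eq:vertex} holds for arbitrary vertex functions $u$ and $w=(w_1,w_2,w_3)$ with $w_1+w_2+w_3=0$, if we set
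\begin{equation}\label{eq:pot}
\boxed{\alpha_k=2M_ku+\delta_kw_k}
\end{equation}

\subsection{Modulated Waves}

A hat on an operator denotes its symbol on $e^{\zeta\cdot z}$, where $\zeta\in\IC^2$ and $\zeta\cdot z=\zeta_1x+\zeta_2y$. Put
\[
\hat s=(1-\gamma\hat B)^{-1}\hat J,\qquad P_\gamma=\hat K-\gamma\hat J^T\hat s
\]
The pair $(u,\alpha)=(1,\gamma\hat s)e^{\zeta\cdot z}$ has zero defect, and it satisfies \eqref{eq:vertex} when $P_\gamma(\zeta)=0$. With $\kappa=\cos(\theta/2)$ we have
\begin{equation}\label{eq:P0}
P_0(i\theta,\lambda)=8-4\kappa^2-4\kappa\cosh(H\lambda)
\end{equation}
For $|\theta|<\pi$, this vanishes at $H\lambda=b(\theta)\ge0$, where $\cosh b=2/\kappa-\kappa$.

Fix $\theta_+<\pi$. By the mirror symmetries of the lattice, $P_\gamma(i\theta,\lambda)$ is a real analytic function of $(\theta^2,\lambda^2,\gamma)$. Also $P_\gamma-P_0=O(\gamma|\zeta|^4)$. We apply the implicit function theorem in the variable $\lambda^2$. For small $\gamma$, it gives a smooth function $\lambda$ on $[0,\theta_+]$, which tends to $b/H$ in $C^1$ as $\gamma\to0$, such that
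\[
\lambda(0)=0,\qquad\lambda'>0,\qquad P_\gamma(\zeta(\theta))=0,\qquad\zeta(\theta):=(i\theta,\lambda(\theta))
\]
We call $\Im\big((1,\gamma\hat s)e^{\zeta(\theta)\cdot z}\big)$ the \emph{plane wave} of frequency $\theta$. The amplitudes of its potentials are
\[
\hat w_k(\theta)=(\gamma\hat s_k-2\hat M_k)/\hat\delta_k
\]
They sum to zero by \eqref{eq:ident}. Since $\hat\delta_k/\theta$ is smooth and nonzero on $[0,\theta_+]$, we have $|\hat w|\lesssim\theta^{-1}$ and $|\hat w'|\lesssim\theta^{-2}$.

\begin{lem}\label{lem:wkb}
Let $\gamma$ be sufficiently small. Let $W$ and $\theta$ be Lipschitz functions with values in $\IC\setminus\{0\}$ and $(0,\theta_+]$, which within distance $10$ of an upward triangle $T$ satisfy
\begin{equation}\label{eq:eik}
\boxed{|\nabla W/W-\zeta(\theta)|\le\eta\theta^3,\qquad|\nabla\theta|\le\eta\theta^4}
\end{equation}
Define $u=\Im W$ and $w=\Im(\hat w(\theta)W)$, and define $\alpha$ by \eqref{eq:pot}. If $\eta$ is sufficiently small, then
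\begin{equation}\label{eq:wkb}
|\alpha|_T\gtrsim\theta^2|W|,\qquad|d|_T\lesssim\eta\theta^2|W|
\end{equation}
on $T$, with constants depending only on $\gamma$ and $\theta_+$.
\end{lem}

\begin{proof}
Place the origin at the midpoint of the base of $T$. Suppose first that $\theta$ is constant and $W=W(0)e^{\zeta(\theta)\cdot z}$. Then $d=0$. For $\gamma=0$, the values of $\hat se^{\zeta\cdot z}=Je^{\zeta\cdot z}$ on the base and on the left edge of $T$ are
\[
2\kappa-2\cosh b=-4\kappa^{-1}\sin^2(\theta/2)\qquad\text{and}\qquad-2i\sin(\theta/2)(1-e^{b-i\theta/2})
\]
Both have modulus $\simeq\theta^2$. The first is real, and the second has imaginary part $2\sin(\theta/2)(\kappa e^b-1)\simeq\theta^2$. After division by $\theta^2$ they are therefore linearly independent over $\IR$, uniformly on $[0,\theta_+]$. This persists for small $\gamma$, because $\hat s/\theta^2$ is continuous in $(\theta,\gamma)$. Hence $|\alpha|_T\gtrsim\theta^2|W(0)|$, whatever the argument of $W(0)$.

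In the general case, compare with the wave $W(0)e^{\zeta(\theta(0))\cdot z}$. By \eqref{eq:eik}, the function $u$ changes by $O(\eta\theta^3|W|)$ near $T$, and $w$ changes by
\[
O(\theta^{-1}\eta\theta^3+\theta^{-2}\eta\theta^4)|W|=O(\eta\theta^2|W|)
\]
So $\alpha$ and $d$ change by $O(\eta\theta^2|W|)$.
\end{proof}

\subsection{The Effect of a Flipped Edge}

Let $e_0$ be the edge from $0$ to $e_1$, and let $E_0$ be the five edges of the two triangles containing it. The \emph{flipped mesh} is obtained from a reference mesh by deleting the added points on $E_0$ and in these two triangles, and replacing $e_0$ by the other diagonal of the rhombus.

Write $J_0u=(Ju)_{e_0}$. The flip does not change $\langle u,v\rangle$ if $u$ or $v$ is affine on the rhombus, so it adds a multiple of $J_0u\,J_0v$, compare \cite{Rip}. The multiple is the stiffness entry of the new diagonal, which is $-\sqrt3\cot(2\pi/3)=1$. The finite element equations on the flipped mesh are therefore
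\begin{equation}\label{eq:flip}
Ku+J_0^*J_0u=J^*\alpha,\qquad\alpha=0\ \text{ on }E_0,\qquad d=0\ \text{ off }E_0
\end{equation}

\begin{lem}\label{lem:flip}
There is $\theta_+<\pi$ such that the following holds for all sufficiently small $\gamma>0$. There are $\theta_*\in(0,\theta_+)$, $A_*\in\IC\setminus\{0\}$, and a real solution of \eqref{eq:flip}, given off $e_0$ by \eqref{eq:pot}, such that as $|z|\to\infty$,
\begin{equation}\label{eq:far}
(u,w)=\Im\big((1,\hat w(\theta_*))W_*\big)+o(|W_*|),\qquad\boxed{W_*=\frac{A_*e^{\zeta(\theta_*)\cdot z}}{\ell(z)}}
\end{equation}
where $\ell(z)=\lambda'(\theta_*)y+ix$.
\end{lem}

\begin{proof}
Let $\Pi$ be multiplication by the indicator function of $E_0$, and define
\begin{align*}
\mathcal L_\gamma(u,s)&=(Ku-\gamma J^*s,\ s-Ju-\gamma Bs)\\
\mathcal Q_\gamma(u,s)&=(J_0^*J_0u+\gamma J^*\Pi s,\ \gamma B\Pi s)
\end{align*}
If $(\mathcal L_\gamma+\mathcal Q_\gamma)(u,s)=0$, then $u$ and $\alpha=\gamma(1-\Pi)s$ solve \eqref{eq:flip}. The operator $\mathcal Q_\gamma$ involves finitely many values of its argument. Its range lies in a fixed finite-dimensional space $Y$ of finitely supported real functions.

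\emph{Step 1: A Green operator.} Let $\theta\in[\theta_-,\theta_+]\subset(0,\pi)$. Consider $\zeta=(0,\lambda(\theta))+i\xi$, with $\xi$ in the dual torus of the lattice. By \eqref{eq:P0}, the only zeros of $P_0$ on this torus are $\xi=(\pm\theta,0)$, and they are nondegenerate as zeros of a map $\IR^2\to\IC$. The same is then true of $P_\gamma$ for small $\gamma$.

For $f=(f_0,f')\in Y$, let $\hat f=\sum_ze^{-\zeta\cdot z}f(z)$ in each component, and put
\[
\hat u=(\hat f_0+\gamma\hat s^T\hat f')/P_\gamma
\]
Define $\mathcal Rf$ as the mean value over the torus of
\begin{equation}\label{eq:green}
e^{\zeta\cdot z}\big(\hat u,\ \hat s\hat u+(1-\gamma\hat B)^{-1}\hat f'\big)
\end{equation}
Then $\mathcal Rf$ is real and, since $\hat B$ is symmetric, $\mathcal L_\gamma\mathcal Rf=f$. The singularities are uniformly integrable, so
\[
\mathcal D(\gamma,\theta)=\det\big((1+\mathcal Q_\gamma\mathcal R)|_Y\big)
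\]
is real and continuous, also at $\gamma=0$.

\emph{Step 2: The determinant changes sign.} Let $\gamma=0$. After a Fourier transform in $x$, the operator $K$ acts on the row index by
\begin{equation}\label{eq:rows}
u_n\mapsto2\kappa(2u_n\cosh b-u_{n+1}-u_{n-1})
\end{equation}
with $\kappa$ and $b$ evaluated at $\xi_1\in(-\pi,\pi)$. Integration in $\xi_2$ selects the fundamental solution that is $O(e^{b(\theta)n})$ as $n\to\pm\infty$, namely
\[
\frac{e^{-b|n|}-\mathbf 1_{\{|\xi_1|<\theta\}}e^{bn}}{4\kappa\sinh b}
\]
Since $\mathcal Q_0$ has rank one, it follows that
\[
\mathcal D(0,\theta)=1+I_0-\frac1{2\pi}\int_{-\theta}^\theta\frac{(2\kappa-2\cosh b)^2}{4\kappa\sinh b}\,d\xi_1
\]
where $I_0\ge0$ is the mean value of the bounded function $|\hat J_1(i\xi)|^2/\hat K(i\xi)$. The integrand is bounded near $\xi_1=0$. As $|\xi_1|\to\pi$ it is asymptotic to $2/\kappa^2$, which is not integrable. We can thus fix $\theta_\pm$ so that $\mathcal D(0,\theta_-)>0>\mathcal D(0,\theta_+)$.

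For small $\gamma$ there are then $\theta_*\in(\theta_-,\theta_+)$ and a unit vector $f\in Y$ with $f+\mathcal Q_\gamma\mathcal Rf=0$. The pair $(u,s)=\mathcal Rf$ gives a solution of \eqref{eq:flip}. As $\gamma\to0$, every limit point of $f$ lies in the range of $\mathcal Q_0$. For such a limit point, $\hat f_0(\zeta(\theta_*))$ is a nonzero multiple of $\hat J_1=2\kappa-2\cosh b\ne0$. Hence, for small $\gamma$, the numerator of $\hat u$ is nonzero at $\zeta(\theta_*)$.

\emph{Step 3: Potentials and asymptotics.} Let $\alpha^\sharp=\alpha-(J_0u)\mathbf 1_{e_0}$, so that $Ku=J^*\alpha^\sharp$. The symbols $\hat\delta_2,\hat\delta_3$ do not vanish on the torus, because $\lambda(\theta_*)>0$. We may therefore define $w_k=\delta_k^{-1}(\alpha_k^\sharp-2M_ku)$, $k=2,3$, by division under the Fourier integral. Set $w_1=-w_2-w_3$. Dividing the equation $Ku=J^*\alpha^\sharp$ by $\hat\delta_2\hat\delta_3$ and using \eqref{eq:ident}, we see that $\alpha^\sharp$ satisfies \eqref{eq:pot} for $k=1$ as well.

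The asymptotics follow by a standard argument, compare \cite{KOS}. With $\xi'=\xi-(\theta_*,0)$, the linear part of $P_\gamma$ is a nonzero multiple of $i\xi_2'-\lambda'(\theta_*)\xi_1'$. Near $\xi'=0$, the function $\hat u$ is thus a nonzero constant divided by this linear form, plus a bounded remainder with gradient $O(1/|\xi'|)$. The remainder is in $W^{1,1}$, so its Fourier transform, after a smooth cutoff, is $o(1/|z|)$. The main term yields a multiple of $1/\ell$, the fundamental solution of $\partial_y+i\lambda'(\theta_*)\partial_x$ up to a constant. The other zero contributes the complex conjugate. The singular part of the transform of $w$ is $\hat w(\theta_*)$ times that of $u$. This proves \eqref{eq:far}.
\end{proof}

\subsection{The Construction}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix $\theta_+$, $\gamma$ and $\theta_*$ so that Lemmas \ref{lem:real}, \ref{lem:wkb} and \ref{lem:flip} apply. Fix an integer $p$ with $\theta_0:=\pi/p\le\theta_*$. We will choose a small $\eta$, then a large radius $R$, and finally let an integer $q$ tend to infinity. Put
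\begin{equation}\label{eq:param}
L=2pq^3,\qquad\nu=\frac{\pi}{pq},\qquad\theta_{\min}=\Big(\frac\eta4\log L\Big)^{-1/2}
\end{equation}
All pairs $(u,\alpha)$ below are odd and $2L$-periodic in $x$.

\emph{Step 1: Lowering the frequency.} Fix a smooth function $V(X,Y)=\chi_-(Y)+\chi_+(Y)e^{iX}$, with $\chi_\pm\ge0$, such that
\[
V=1\ \text{ for }Y\le-1,\qquad V=1+e^{Y+iX}\ \text{ for }|Y|\le\tfrac12,\qquad V=e^{iX}\ \text{ for }Y\ge1
\]
and $\chi_-\ne\chi_+$ for $Y\ne0$. Its zeros are the points $(\pi+2\pi j,0)$, $j\in\IZ$.

Let $\vartheta\in\nu\IZ$ satisfy $\theta_{\min}+\nu\le\vartheta\le\theta_0$. In the layer $|y|\le2/\nu$, let $\theta(y)$ equal $\vartheta$ for $y\le1/\nu$ and then decrease linearly to $\vartheta-\nu$. Define
\begin{equation}\label{eq:layer}
W=\frac{\exp\big(i\vartheta x+\int_0^y\lambda(\theta(t))\,dt\big)}{V(\nu x,\nu y)}
\end{equation}
This function joins $e^{\zeta(\vartheta)\cdot z}$ below the layer to a positive multiple of $e^{\zeta(\vartheta-\nu)\cdot z}$ above it. It is $2L$-periodic and satisfies $W(-x,y)=\overline{W(x,y)}$, so the pair defined in Lemma \ref{lem:wkb} is odd. Its poles are the vertices $((2j+1)pq,0)$. At distance at least $1/(4\nu)$ from the poles, the left-hand sides in \eqref{eq:eik} are $O(\nu)$. Since $\nu\simeq L^{-1/3}$, condition \eqref{eq:eik} holds there for large $q$.

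\emph{Step 2: Focusing at the poles.} We modify $W$ and $\theta$ near each pole in $0<x<L$, and treat the other poles by symmetry. Move the origin to the pole. In $|z|\le1/(2\nu)$ we have $V(\nu z)$ replaced by $1-e^{\nu(y+ix)}$, and the quotient $\ell(z)/(y+ix)$ has positive real part. Therefore
\[
W=\frac{c_*A_*e^{\zeta(\vartheta)\cdot z}}{\ell(z)}e^{\psi(z)}
\]
with $c_*>0$ and a single-valued $\psi$ satisfying $|\psi|\lesssim1$ and $|\nabla\psi|\lesssim1/|z|$. Cut off $\psi$ in the annulus $1/(4\nu)\le|z|\le1/(2\nu)$, so that it vanishes on the inner circle. This adds $O(\nu)$ to $\nabla W/W$. For $|z|\le1/(4\nu)$, redefine
\begin{equation}\label{eq:lens}
W=\frac{c_*A_*e^{\zeta(\theta(|z|))\cdot z}}{\ell(z)},\qquad\theta(r)=\max\Big\{\vartheta,\Big(\theta_*^{-2}+\eta\log^+\frac r{2R}\Big)^{-1/2}\Big\}
\end{equation}
By \eqref{eq:param}, we have $\theta(r)=\vartheta$ as soon as
\[
r\ge2R\exp(\eta^{-1}\theta_{\min}^{-2})=2RL^{1/4}
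\]
This radius is less than $1/(4\nu)$ for large $q$, so the pieces fit together.

From \eqref{eq:lens} we get $r|\theta'|\le\eta\theta^3/2$. In particular $r\theta^3$ is increasing for small $\eta$. For large $R$ we thus have $1/r\le\eta\theta^3$ whenever $r\ge R/2$. In that range,
\[
|\nabla W/W-\zeta(\theta)|\lesssim r|\theta'|+1/r\lesssim\eta\theta^3,\qquad|\nabla\theta|\lesssim\eta\theta^4
\]
So \eqref{eq:eik} holds with a fixed multiple of $\eta$. By Lemma \ref{lem:wkb}, we can fix $\eta$ so that \eqref{eq:tol} holds with $\eta_0/2$ in place of $\eta_0$.

For $|z|\le2R$ we have $\theta=\theta_*$ and $W=c_*W_*$. In $|z|<R$, use the flipped mesh and replace $(u,w)$ by $c_*$ times the solution of Lemma \ref{lem:flip}. Define $\alpha$ off $e_0$ by \eqref{eq:pot}, so that the vertex equations hold exactly. By \eqref{eq:far}, the replacement changes $\alpha$ and $d$ near $|z|=R$ by $o(|W|)$ as $R\to\infty$. By \eqref{eq:wkb} we can fix $R$, independently of $q$ and $\vartheta$, so that \eqref{eq:tol} holds there. Further inside, \eqref{eq:flip} holds exactly.

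Now stack the layers for $\vartheta=\theta_0,\theta_0-\nu,\dots$, starting above row $2q$. Center them on even rows, with spacing between $4/\nu$ and $4/\nu+2$, and multiply them by positive constants so that they match. There are at most $q$ layers, so the stack has height $O(q^2)$. Below the stack we have the plane wave of frequency $\theta_0$. Above it we have a multiple of a plane wave with frequency
\[
\theta_1\in\nu\IZ\cap[\theta_{\min},\theta_{\min}+\nu)
\]

\emph{Step 3: The lower end.} The plane wave of frequency $\theta_0$ is odd about every line $x\in p\IZ$. Consider a reference mesh on $[0,p]\times[0,\infty)$, fitted to the sides as in Remark \ref{rem:odd}. Attach the square $[0,p]\times[-p,0]$, triangulated by joining its center to its corners and to the nodes on its top side.

Extend the plane wave to this square as a finite element function that vanishes on the boundary of the resulting half-strip. Its residual has finite support. By the Lax--Milgram lemma, we can add a correction in $H^1_0$ of the half-strip to make it discrete harmonic. The nodal values of the correction are bounded.

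Extend this solution by odd reflection in the lines $x\in p\IZ$, and by zero to $y<-p$. The only nodes on $y=-p$ are the points $(jp,-p)$. The equations at these nodes hold because, above $y=-p$, the solution is odd and the basis function is even about $x=jp$. We have obtained an exact solution that vanishes for $y\le-p$ and, for $y\ge0$, equals the plane wave plus a bounded correction.

\emph{Step 4: The upper end.} Take as the top boundary an even row between $2q$ and $2q+2$ rows above the stack. In this step, number it $n=0$ and normalize the plane wave to equal $\sin(\theta_1x)$ at its vertices. We omit the points $z_e$ on the top edges, so we need $\alpha=0$ there.

We seek a correction $(u',\alpha')$ such that $\alpha'$ cancels the plane wave on the top edges, $Ku'=J^*\alpha'$ in the rows $n\le-1$, and $\alpha'=\gamma(Ju'+B\alpha')$ on all other edges. We use odd functions of frequency $\theta_1$ in $x$, with the supremum norm weighted by $e^{|n|}$. For large $q$, both $b(\theta_1)$ and $H\lambda(\theta_1)$ are at most $1/2$. The operator \eqref{eq:rows} then has the right inverse
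\[
(K^{-1}f)_n=-\sum_{j\ge1}\frac{\sinh(jb)}{2\kappa\sinh b}f_{n-j}
\]
whose norm is bounded by an absolute constant. Thus $\gamma(JK^{-1}J^*+B)$ is a contraction, provided that $\gamma$ was chosen below an absolute constant. It follows that the correction exists and has norm $O(\theta_1^2)$. On the top row, the corrected wave is a nonzero multiple of $\sin(\theta_1x)$.

\emph{Step 5: Gluing and rescaling.} Truncate each of the two corrections at a distance of $q$ rows from its end. At that distance it is smaller than the amplitude $|W|$ of the plane wave by a factor $O(e^{-cq})$.

The truncation leaves a residual $\varrho=Ku-J^*\alpha$ in a bounded number of rows. Since $\varrho$ is odd and $2L$-periodic, we can solve $\delta_1^2v=\varrho$ in each row, with $v$ odd and periodic and $\max|v|\lesssim L^2\max|\varrho|$. By \eqref{eq:ident}, adding $-(0,M_2v,M_3v)$ to $\alpha$ restores \eqref{eq:vertex}. Near these rows, the pair differs from the plane wave by $O(L^2e^{-cq}|W|)$. By \eqref{eq:wkb}, condition \eqref{eq:tol} holds there for large $q$. Between these rows and the two ends, the finite element equations already hold exactly.

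We now apply Lemma \ref{lem:real} wherever the defect is nonzero, and Remark \ref{rem:odd} on $x=0$ and $x=L$. We obtain a mesh on $0\le x\le L$ and a discrete harmonic function that vanishes on both sides and for $y\le-p$. On the top it interpolates a nonzero multiple of $\sin(\theta_1x)$. The top is at height $O(q^2)=O(L^{2/3})$.

Complete the domain downward to a square of side $L$, using rectangles of width $p$ and height between $p$ and $2p$, each cut by a diagonal. All angles are bounded below, and all diameters above and below, independently of $q$. After rescaling by $1/L$ we have $h\simeq1/L$, and the solution is supported in a layer of thickness $O(h^{1/3})$. Finally, $N=\theta_1L/\pi$ is an integer and
\[
N\simeq L/\sqrt{\log L}\simeq\tau_h\qedhere
\]
\end{proof}

\begin{rem}
The remainder in Proposition \ref{prop:holder} is also sharp. Place the stack at half height, and continue the plane wave of frequency $\theta_1$ up to the top. The solution vanishes in $y<1/4$, while its norm on a fixed disc in the upper half is at least $e^{-C\tau_h}\|u_h\|_{H^1(\Omega)}$. So $\tau_h$ cannot be replaced in \eqref{eq:holder} by a quantity of larger order.
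\end{rem}

\section{Conclusions}

We have determined, up to constants, the mesh condition under which piecewise linear finite elements in the plane inherit the stability of unique continuation with finitely many boundary modes. The main findings are:
\begin{enumerate}
\item A sufficiently large multiple of $\sqrt{\log N}$ elements per wavelength gives stability on every shape regular mesh, without stabilization and also for nonlinear equations. Stability does not require an exponentially fine mesh.
\item A fixed number of elements per wavelength does not guarantee uniqueness, even for the Laplacian on quasi-uniform meshes.
\item The threshold is the balance $(hN)^2\log N\simeq1$. The second order consistency error of the method can accumulate over logarithmically many scales. This is bounded in \eqref{eq:log} and realized in \eqref{eq:lens}.
\end{enumerate}

The constants have not been optimized, and the counterexample is asymptotic. Its meshes contain obtuse elements, and their smallest angle, although fixed, is small. We have not determined whether the logarithm disappears on Delaunay meshes. For elements of degree $k$, the same balance suggests the threshold $h^{-1}|\log h|^{-1/(2k)}$, which we leave as a conjecture.

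\end{document}
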